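# THE WORST-CASE GAP OF LIFTED RLT RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted RLT inequalities were introduced by Yang and Burer, who showed that they close the semidefinite relaxation gap for quadratic optimization over the intersection of two ellipses. The inequalities make sense over any convex body in $\mathbb R^n$ once all supporting hyperplanes are allowed. We ask how large a gap, relative to the range of the objective, can remain after all of them are added. No gap remains for any planar body. In dimension $n$, the worst gap is $(1+o(1))\sqrt{n/8}$, compared with $n-1$ before lifting. For intersections of $m\ge2$ concentric ellipsoids, one plus the worst gap has order $\min\{\sqrt n,\log m\}$. For two ellipsoids with arbitrary centers and $n\ge3$, lifting lowers the worst gap from $1$ to at most $\sqrt{2/3}$, while a gap of $1/6-o(1)$ can remain as $n\to\infty$.

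**Key words.** nonconvex quadratic programming, semidefinite programming, reformulation linearization technique, trust-region subproblem

**AMS subject classifications.** 90C20, 90C22, 90C26, 52A40

## 1. Introduction.

We consider the minimization of a quadratic function over a convex body $F\subset\mathbb R^n$, that is, a compact convex set with nonempty interior:
$$v^*:=\min_{x\in F}\ f(x),\qquad f(x):=x^TCx+2c^Tx+\rho.$$
When $F$ is the intersection of two ellipsoids, this is the two-trust-region subproblem (TTRS). Its basic semidefinite programming (SDP) relaxation can be strengthened by RLT constraints [14], which linearize products of valid linear inequalities. Burer and Anstreicher [6] showed that these can be separated efficiently in second-order-cone form and that they leave a gap.

Yang and Burer [17] strengthened the products themselves. If $T_y$ and $T_z$ support $F$ at $y$ and $z$, one may be able to subtract from $T_yT_z$ a nonnegative quadratic vanishing at $y$ and $z$ without losing validity. They proved that the resulting *lifted RLT* constraints complete an exact relaxation of TTRS for $n=2$. For $n>2$, they used the constraints heuristically and left exactness open.

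Several related results are known. SDP with unlifted RLT constraints is exact for triangles and quadrilaterals [3], and valid quadratics have recently been classified for particular nonconvex planar sets [19, 20]. TTRS can be solved in polynomial time without relaxation [5], and its relaxations can be tightened by Kronecker products [2] or the Lorentz separable cone [7]. Guarantees relative to the range of the objective are standard [16]; see [18] for recent ones concerning feasible points in intersections of ellipsoids. We know of no such guarantee for lifted RLT constraints.

In this paper, we ask how much lifting achieves in the worst case. For a relaxation $\mathcal R$ with optimal value $v(\mathcal R)$, define
$$\operatorname{gap}(\mathcal R):=\sup_{f\text{ nonconstant}}\frac{v^*-v(\mathcal R)}{\max_F f-v^*}.$$
Table 1 summarizes the answers.

TABLE 1. *Worst-case gaps. In the last two rows, the relaxations include the linearized ellipsoid constraints.*

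| Feasible set | Before lifting | After lifting |
|---|---|---|
| planar convex body | $1$ | $0$ |
| convex body in $\mathbb R^n$ | $n-1$ | $(1+o(1))\sqrt{n/8}$ |
| $m\ge2$ concentric ellipsoids | $O(\log m)$ [11] | $1+\text{gap}=\Theta(\min\{\sqrt n,\log m\})$ |
| two ellipsoids, $n\ge3$ | $1$ | between $1/6-o(1)$ and $\sqrt{2/3}$ |

Section 2 shows that the lifted constraints are equivalent to all valid quadratic inequalities having at most one positive eigenvalue after homogenization. This extends the exactness theorem of [17] to every planar convex body. Our main result, the constant $1/\sqrt8$, is Theorem 3.3. Section 4 shows that the logarithmic gap for concentric ellipsoids [11] survives even after every valid convex quadratic constraint has been added. Section 5 returns to TTRS.

For $F=-F$ and homogeneous $f$, our question is closely related to factorization of operators through Hilbert space [4, 13], where the order $\sqrt n$ and the use of Hadamard matrices are classical. Theorem 3.3 adds the sharp constant and needs no symmetry. Its proof uses the regularity method of Frieze and Kannan [8]. The familiar logarithmic examples do not give the result of section 4. Maximizing $\|x\|^2$ over many slabs is solved by one ellipsoidal cut, and the gap for the cube [1] is bounded when measured against the range [12].

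Our results concern the strength of the bounds, and we make no claim about efficient separation.

**1.1. Notation and terminology.** Write $\hat x:=(1,x)\in\mathbb R^{n+1}$. An affine function $\ell$ is identified with its coefficient vector, so that $\ell(x)=\ell^T\hat x$. We set
$$\hat f:=\begin{pmatrix}\rho&c^T\\c&C\end{pmatrix},\qquad Y:=\begin{pmatrix}1&x^T\\x&X\end{pmatrix},\qquad f\bullet Y:=\operatorname{tr}(\hat fY).$$
The *eigenvalues of $f$* are those of $\hat f$, and $f$ is *PSD* if $\hat f\succeq0$. A function is *valid* if it is nonnegative on $F$, and *normalized* if it takes values in $[0,1]$ there. Thus
$$\operatorname{gap}(\mathcal R)=\sup\{-f\bullet Y:\ Y\in\mathcal R,\ f\text{ normalized}\}.$$
The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_2$. All distributions have finite support. All relaxations below are invariant under affine changes of variables.

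## 2. Relaxations over a convex body.

**2.1. The RLT relaxation.** We first record the baseline against which lifting is measured. Let $\mathrm{RLT}(F)$ consist of all $Y\succeq0$ with $\ell^TY\ell'\ge0$ for all valid affine $\ell,\ell'$. Let $\mathcal C$ be the cone generated by $\{\hat x:x\in F\}$.

LEMMA 2.1. *If $f$ is valid and has at most one negative eigenvalue, then $f\bullet Y\ge0$ on $\mathrm{RLT}(F)$.*

*Proof.* We may assume there is exactly one negative eigenvalue. Then $\{p:p^T\hat fp<0\}=D\cup(-D)$ for an open convex cone $D$. Both $D$ and $-D$ miss $\mathcal C$. Separation gives valid $\ell,\ell'$ with $\ell<0$ on $D$ and $\ell'<0$ on $-D$. Hence $(\ell^Tp)(\ell'^Tp)\ge0$ implies $p^T\hat fp\ge0$. The product is positive on $\operatorname{int}\mathcal C$, so by the S-lemma, $f-\lambda\ell\ell'$ is PSD for some $\lambda\ge0$. ∎

LEMMA 2.2. *If $f$ is normalized and $Y\in\mathrm{RLT}(F)$ is positive definite, then $G:=Y^{1/2}\hat fY^{1/2}\succeq-I$.*

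*Proof.* Let $\mathcal D:=Y^{-1/2}\mathcal C$. The RLT constraints say that any two members of the dual cone $\mathcal D^*=Y^{1/2}\mathcal C^*$ have nonnegative inner product, so $\mathcal D^*\subseteq\mathcal D$. The first column $e$ of $Y^{1/2}$ is a unit vector, and normalization gives
$$0\le p^TGp\le(e^Tp)^2\le\|p\|^2\qquad\forall\,p\in\mathcal D.$$
By Moreau's decomposition, any $u$ equals $p-q$ with $p\in\mathcal D$, $q\in\mathcal D^*$, and $p^Tq=0$. Therefore
$$u^TGu=2p^TGp+2q^TGq-(p+q)^TG(p+q)\ge-\|p+q\|^2=-\|u\|^2.\qquad∎$$

PROPOSITION 2.3. *Every convex body satisfies $\operatorname{gap}(\mathrm{RLT}(F))\le n-1$, with equality for a ball.*

*Proof.* Let $f$ be normalized. By mixing $Y$ with a small multiple of a positive definite moment matrix of $F$, we may assume $Y\succ0$. The matrix $G$ has at most $n$ negative eigenvalues, each at least $-1$. Replacing all but one of them by zero preserves validity. By Lemma 2.1, it also makes the trace nonnegative. Thus $f\bullet Y=\operatorname{tr}G\ge1-n$.

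For the unit ball, $\mathcal C$ is self-dual, so $Y=I$ is feasible. Take $f=1-\|x\|^2$. ∎

The same $Y$ is feasible for every body containing the unit ball, so polytopes also approach the gap $n-1$.

**2.2. The lifted relaxation.** A *lifted RLT quadratic* is a valid quadratic
$$T_yT_z-M_{yz}.$$
Here $y\ne z$ are boundary points of $F$, the functions $T_y,T_z$ are nonzero, affine, and valid with $T_y(y)=T_z(z)=0$, and $M_{yz}$ is PSD and vanishes at $y$ and $z$. Let $\mathrm{LIFT}(F)$ consist of all $Y\succeq0$ with $q\bullet Y\ge0$ for every such quadratic $q$.

This is the family of [17, section 5.3], except that we allow every supporting hyperplane of $F$, whereas [17] takes one tangent to each ellipsoid. Our lower bounds apply to that subfamily as well. Our upper bounds concern the full family.

LEMMA 2.4. *Let $Y\in\mathrm{LIFT}(F)$, and let $\ell$ be affine and positive on $F$. Then there exists $Z=\sum_j\mu_j\hat y_j\hat y_j^T$, with $\mu_j>0$ and $y_j\in F$, such that $Z\succeq Y$ and $(Z-Y)\ell=0$.*

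*Proof.* Let $\mathcal M$ be the convex cone generated by $\{\hat y\hat y^T:y\in F\}$, and consider
$$t:=\min\{\ell^TZ\ell:\ Z\in\mathcal M,\ Z\succeq Y\}.$$
The cone $\mathcal M$ is closed, and the objective has compact sublevel sets on it. Also, $\mathcal M$ contains a matrix $Z\succ Y$. So there is an optimal $Z=\sum_j\mu_j\hat y_j\hat y_j^T$, and Lagrangian duality gives a PSD quadratic $N$ such that $q:=\ell^2-N$ is valid and $N\bullet Y\ge t$. From
$$0\le q\bullet Z=t-N\bullet Z\le t-N\bullet Y\le0$$
we obtain $q(y_j)=0$ for all $j$ and $q\bullet Y=-\ell^T(Z-Y)\ell$. It suffices to prove $q\bullet Y\ge0$.

Suppose first that $\hat y_i^T\hat q\hat y_j=0$ for all $i,j$. Then the form $\hat q$ vanishes on the range of $Z$, which contains the range of $Y$. So $q\bullet Y=0$.

Otherwise, two of the points, say $y$ and $z$, satisfy $\kappa:=\hat y^T\hat q\hat z\ne0$. Define
$$T_y(x):=\hat y^T\hat q\hat x=\tfrac12\nabla q(y)^T(x-y),$$
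and define $T_z$ likewise. Both are valid because $y$ and $z$ minimize $q$ over $F$. Hence $\kappa>0$, and $y,z$ are distinct boundary points.

The matrix of $M_{yz}:=(2/\kappa)T_yT_z-q$ annihilates $\hat y$ and $\hat z$. On their span, $\hat q$ has one positive and one negative eigenvalue. Since $q$ has at most one positive eigenvalue, $\hat q$ is negative semidefinite on the complementary subspace $\{T_y=T_z=0\}\subset\mathbb R^{n+1}$. Thus $M_{yz}$ is PSD, $q$ is a lifted RLT quadratic, and $q\bullet Y\ge0$. ∎

We will use the following normal form. Suppose $0\in\operatorname{int}F$, and let $q$ be valid, not PSD, and have at most one positive eigenvalue. Then $q>0$ on $\operatorname{int}F$, since an interior zero would be a global minimizer. Scaling so that $q(0)=1$ and completing the square gives
$$q(x)=(1+a^Tx)^2-x^TNx,\qquad N\succeq0,\qquad 1+a^Tx\ge0\ \text{ on }F.\tag{1}$$
The last assertion holds because $1+a^Tx$ cannot vanish on $\operatorname{int}F$.

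PROPOSITION 2.5. *A matrix $Y\succeq0$ belongs to $\mathrm{LIFT}(F)$ if and only if $q\bullet Y\ge0$ for every valid $q$ with at most one positive eigenvalue.*

*Proof.* A lifted RLT quadratic equals $(T_y+T_z)^2/4$ minus a PSD quadratic, which proves sufficiency. For necessity, we may assume $q$ has the form (1). Apply Lemma 2.4 with $\ell=1+\epsilon+a^Tx$, where $\epsilon>0$. The quadratic $q_\epsilon:=\ell^2-x^TNx$ is valid, and $q_\epsilon\bullet Y\ge q_\epsilon\bullet Z\ge0$. Let $\epsilon\downarrow0$. ∎

In particular, $\mathrm{LIFT}(F)\subseteq\mathrm{RLT}(F)$, and the lifted constraints imply the linearization of every valid convex quadratic constraint.

COROLLARY 2.6.

(i) *If $Y\in\mathrm{LIFT}(F)$, then some distribution on $F$ has mean $x$ and covariance $V\succeq X-xx^T$.*

(ii) *If $F=-F$, $V$ is the covariance of a mean-zero distribution on $F$, and $0\preceq X\preceq V$, then $\operatorname{Diag}(1,X)\in\mathrm{LIFT}(F)$.*

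*Proof.* Part (i) is Lemma 2.4 with $\ell=1$. For (ii), let $q$ be as in (1). Averaging $\sqrt{x^TNx}\le1+a^Tx$ over $x$ and $-x$ gives $x^TNx\le1$ on $F$. Hence $q\bullet\operatorname{Diag}(1,X)\ge1-N\bullet V\ge0$. ∎

The next lemma lets us use slabs and paraboloids in examples about ellipsoids.

LEMMA 2.7. *Let the convex body $F$ be given by $m$ inequalities $g_i\ge0$ with $g_i$ concave quadratic. Then there are intersections $F_\epsilon$ of $m$ ellipsoids with $\liminf_{\epsilon\downarrow0}\operatorname{gap}(\mathrm{LIFT}(F_\epsilon))\ge\operatorname{gap}(\mathrm{LIFT}(F))$. The ellipsoids are concentric if every $g_i$ is even.*

*Proof.* Choose $D$ with $\|x\|\le D$ on $F$, and replace $g_i$ by $g_i+\epsilon(D^2-\|x\|^2)$. The resulting sets $F_\epsilon$ lie in the ball of radius $D$ and decrease to $F$. So the extrema of any quadratic over $F_\epsilon$ converge to those over $F$. Finally, $\mathrm{LIFT}(F)\subseteq\mathrm{LIFT}(F_\epsilon)$ by Proposition 2.5. ∎

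**2.3. Exactness in the plane.** Let $\gamma_n$ be the supremum of $\operatorname{gap}(\mathrm{LIFT}(F))$ over all convex bodies in $\mathbb R^n$.

THEOREM 2.8. *$\gamma_n=0$ if and only if $n\le2$.*

*Proof.* A symmetric matrix of order at most three has at most one negative eigenvalue or at most one positive eigenvalue. So for $n\le2$, Lemma 2.1 and Proposition 2.5 cover every valid quadratic.

For $n=3$, let $F=[-1,1]^3$ and $f=1+x_1x_2+x_1x_3+x_2x_3$, whose range is $[0,4]$. Let $J$ be the all-ones matrix. The uniform distribution on the six vertices where $f=0$ has mean zero and covariance $V=\frac43I-\frac13J$. Corollary 2.6(ii) applies to $X=\frac43I-\frac49J$ and gives $f\bullet Y=-\frac13$. For larger $n$, use $[-1,1]^n$ and pad $V$ and $X$ with zeros. ∎

## 3. The gap in dimension $n$.

Fix a normalized $f$ and $Y\in\mathrm{LIFT}(F)$, and translate so that $x=0$. Let $\mu$ be the distribution of Corollary 2.6(i), and let $\xi,\xi',\xi_1,\xi_2,\dots$ be independent samples from it. Note that $\rho=f(0)\in[0,1]$. Write
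$$B:=V^{1/2}CV^{1/2}=B_+-B_-,$$
where $B_\pm\succeq0$ are the positive and negative parts of $B$. Since $0\preceq X\preceq V$ and $\rho+\operatorname{tr}B=\mathbb Ef(\xi)\ge0$,
$$-f\bullet Y\le\operatorname{tr}B_--\rho=\tfrac12(\|B\|_*-\operatorname{tr}B)-\rho\le\tfrac12\|B\|_*.\tag{2}$$

**3.1. The midpoint kernel.** We estimate $B$ through
$$W(y,z):=f\big(\tfrac{y+z}2\big)\in[0,1].$$
We regard a kernel as an operator on the finite-dimensional space $L^2(\mu)$, so that $\|W\|_2^2=\mathbb EW(\xi,\xi')^2$. Let $\Pi$ be the orthogonal projection onto the functions of mean zero.

LEMMA 3.1. *The operator $2\Pi W\Pi$ and the matrix $B$ have the same nonzero eigenvalues. Moreover,*
$$\|B\|_2^2+(1-2\rho-\operatorname{tr}B)^2\le1.\tag{3}$$

*Proof.* The kernel $2W(y,z)$ is $y^TCz$ plus a function of $y$ plus a function of $z$. Since $\mathbb E\xi=0$, the kernel of $2\Pi W\Pi$ is $y^TCz$. Its nonzero eigenvalues are those of $CV$, and hence those of $B$. With $\bar w:=\mathbb EW=\rho+\frac12\operatorname{tr}B$, we obtain
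$$\|B\|_2^2\le4\|W-\bar w\|_2^2\le4\bar w(1-\bar w)=1-(1-2\bar w)^2.\qquad∎$$

**3.2. Averages of many points.** Midpoints alone bound the variance of $W$ by $1/4$. By averaging many points, we now show that the bound improves to essentially $1/8$ once a kernel of bounded rank is removed.

Given a partition of the support of $\mu$, let $W_0$ be the kernel obtained by averaging $W$ over each product of two cells.

LEMMA 3.2. *For every $\epsilon\in(0,1)$, there is an integer $R$, depending only on $\epsilon$, such that some partition with at most $R$ cells satisfies*
$$\|W-W_0\|_2^2\le(1+3\epsilon)^2/8.$$

*Proof.* Choose an integer $r\ge1+2/\epsilon$, put $p:=\binom r2$, and define $\delta$ by
$$6p(1+1/\epsilon)^p\,\delta=\epsilon/2.$$
For a partition, let
$$U:=W-W_0,\qquad\theta_+:=\frac U{W_0+\epsilon},\qquad\theta_-:=\frac{-U}{1-W_0+\epsilon}.$$
The kernels $\theta_\pm$ are symmetric, take values in $[-1,1/\epsilon]$, and have mean zero on each product of cells.

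We first find a partition for which
$$\big|\mathbb E[\theta_\pm(\xi,\xi')g(\xi)h(\xi')]\big|\le\delta\quad\text{for all }g,h\text{ with values in }[0,1].\tag{4}$$
Start with one cell. If (4) fails, then by bilinearity it fails for the indicators $g,h$ of two sets. Refine the partition by these sets, and let $W_0'$ be the new average. The integrand in (4) is $U$ times a function that is bounded by $1/\epsilon$ and constant on products of new cells. We may therefore replace $U$ by $W_0'-W_0$ in the expectation, which gives $\|W_0'-W_0\|_2>\epsilon\delta$. By orthogonality, $\|W_0\|_2^2$ increases by more than $(\epsilon\delta)^2$. It never exceeds $1$, so (4) holds after at most $(\epsilon\delta)^{-2}$ refinements. Each refinement at most quadruples the number of cells, and this defines $R$.

Next we use the convexity of $F$. Let
$$K(y,z):=\hat y^T\hat f\hat z=2W(y,z)-\tfrac12\big(f(y)+f(z)\big)\in[-1,2].$$
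If $\bar\xi\in F$ is the average of $\xi_1,\dots,\xi_r$, then
$$\frac1p\sum_{i<j}K(\xi_i,\xi_j)=\frac{rf(\bar\xi)-\frac1r\sum_if(\xi_i)}{r-1}\in\Big[-\frac\epsilon2,\ 1+\frac\epsilon2\Big].$$
The weights $\omega_\pm:=\prod_{i<j}(1+\theta_\pm(\xi_i,\xi_j))$ are nonnegative and invariant under permutations of the samples. With $\phi_+:=1+\epsilon/2-K$ and $\phi_-:=K+\epsilon/2$, it follows that
$$\mathbb E[\omega_\pm\,\phi_\pm(\xi_1,\xi_2)]\ge0.\tag{5}$$

Now delete from $\omega_\pm$, one at a time, the factors with $\{i,j\}\ne\{1,2\}$. Each deletion changes (5) by the expectation of $\theta_\pm(\xi_i,\xi_j)$ times the other remaining factors, including $\phi_\pm$. None of those factors involves both $\xi_i$ and $\xi_j$. So, when the other samples are fixed, their product is a function of $\xi_i$ times a function of $\xi_j$. Split $\phi_\pm$ into its positive and negative parts, each at most $3$. By (4), the change is at most $6(1+1/\epsilon)^p\delta$. After fewer than $p$ deletions, we have
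$$\mathbb E[(1+\theta_\pm)\phi_\pm]\ge-\epsilon/2.$$
Adding these two inequalities and using $\mathbb E\theta_\pm=0$ gives $\mathbb E[K(\theta_+-\theta_-)]\le1+2\epsilon$.

Finally, $\mathbb E[W_0\theta_\pm]=0$, and $|\mathbb E[f(\xi)\theta_\pm(\xi,\xi')]|\le\delta\le\epsilon/2$ by (4). Substituting the formula for $K$ yields
$$1+3\epsilon\ge2\,\mathbb E[U(\theta_+-\theta_-)]=2\,\mathbb E\Big[\frac{U^2}{W_0+\epsilon}+\frac{U^2}{1-W_0+\epsilon}\Big]\ge\frac{8\,\mathbb EU^2}{1+2\epsilon}.\qquad∎$$

**3.3. The sharp constant.** We can now prove the main result.

THEOREM 3.3. *For all $n$, $\gamma_n\le\sqrt n/2$. As $n\to\infty$,*
$$\gamma_n=(1+o(1))\sqrt{n/8}.$$
*The same asymptotic value holds if $F$ is restricted to centrally symmetric polytopes, or to finite intersections of concentric ellipsoids.*

*Proof.* By (3), $\|B\|_*\le\sqrt n\,\|B\|_2\le\sqrt n$, and the first claim follows from (2).

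Fix $\epsilon$ and take the partition of Lemma 3.2. The operator $\Pi W_0\Pi$ has rank at most $R$ and Frobenius norm at most $1$. By Lemma 3.1, $\Pi(W-W_0)\Pi$ has rank at most $n+R$. So (2) gives
$$-f\bullet Y\le\|\Pi W\Pi\|_*\le\sqrt R+(1+3\epsilon)\sqrt{(n+R)/8}.$$
Since $R$ depends only on $\epsilon$, we conclude that $\limsup\gamma_n/\sqrt{n/8}\le1$.

For the lower bound, recall that Hadamard matrices exist in all orders $2^i12^j$. Ratios of consecutive such orders tend to $1$ because $\log12/\log2$ is irrational. So there is a Hadamard matrix $H$ of order $k\le n/2$ with $k=(1-o(1))n/2$. Let $F$ be the unit $\ell_1$ ball, let $u,v\in\mathbb R^k$ be the first $2k$ coordinates, and put
$$f:=\tfrac12+2u^THv.$$
This function is normalized because $|u^THv|\le\|u\|_1\|v\|_1\le\frac14$ on $F$.

The uniform distribution on $\pm e_1,\dots,\pm e_{2k}$ has covariance $I/(2k)$ on these coordinates. The matrix $C$ has the eigenvalue $-\sqrt k$ with multiplicity $k$. Let $Q$ be the projection onto that eigenspace. By Corollary 2.6(ii), $Y=\operatorname{Diag}(1,Q/(2k))$ is feasible, and
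$$-f\bullet Y=\tfrac12(\sqrt k-1)=(1-o(1))\sqrt{n/8}.$$
Since $F$ is an intersection of symmetric slabs, Lemma 2.7 gives the claim about ellipsoids. ∎

## 4. The gap for $m$ concentric ellipsoids.

The preceding example has exponentially many constraints. We now determine how many are needed for a large gap. Let $\gamma_{n,m}$ be the supremum of $\operatorname{gap}(\mathrm{LIFT}(F))$ over intersections of $m$ concentric ellipsoids in $\mathbb R^n$.

We need an approximate $\ell_1$ ball with few facets. The next lemma is a form of a known property of random sign polytopes [9]. We include a short proof based on the block argument of [10].

LEMMA 4.1. *Let $s$ be a positive integer, $k:=s^2$, and $L:=\lceil2(32/3)^s(k^2+k)\rceil$. There is a set $\mathcal A\subseteq\{\pm1\}^k$ with $|\mathcal A|\le L$ such that every $u$ satisfying $a^Tu\le1$ for all $a\in\mathcal A$ can be written as*
$$u=u'+u'',\qquad\|u'\|_1\le2,\qquad\|u''\|^2\le8/s.$$

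*Proof.* Call $u$ *large* if $\sum_{i=1}^s\|u_{J_i}\|>2$ for some disjoint index sets $J_1,\dots,J_s$. Let $a$ be uniform on $\{\pm1\}^k$. Since $\mathbb E(a_J^Tu_J)^4\le3\|u_J\|^4$, the Paley–Zygmund inequality and symmetry give
$$\Pr\big(a_J^Tu_J\ge\|u_J\|/2\big)\ge3/32.$$
The coordinates outside the $J_i$ contribute a nonnegative amount with probability at least $1/2$. So for large $u$, the set $\{a:a^Tu>1\}$ has probability at least $\frac12(3/32)^s$.

The $2^k$ hyperplanes $a^Tu=1$ divide $\mathbb R^k$ into at most $(2^k+1)^k\le2^{k^2+k}$ open regions. Every set $\{a:a^Tu>1\}$ comes from such a region, as one sees by shrinking $u$ slightly. Hence $L$ independent samples miss the set of some large $u$ with probability at most $(2/e)^{k^2+k}<1$. Choose $\mathcal A$ meeting all these sets.

A vector $u$ as in the statement is then not large. Let $u'$ retain its $s$ entries of greatest magnitude. Taking singletons for the $J_i$ shows $\|u'\|_1\le2$, and so $\|u''\|_\infty\le2/s$. If $\|u''\|^2>8/s$, we could greedily form $s$ disjoint blocks with squared norms in $(4/s^2,8/s^2]$. This would make $u$ large. ∎

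THEOREM 4.2. *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$ and $m\ge2$,*
$$c_1\min\{\sqrt n,\ln m\}\le1+\gamma_{n,m}\le c_2\min\{\sqrt n,\ln m\}.$$

*Proof.* Nemirovski, Roos, and Terlaky [11] proved that, for any symmetric $C$ and any $A_1,\dots,A_m\succeq0$ with positive definite sum,
$$\max\{C\bullet X:A_i\bullet X\le1\ \forall i,\ X\succeq0\}\le2\ln(2m^2)\max\{x^TCx:x^TA_ix\le1\ \forall i\}.$$
Center the ellipsoids at $0$, and let $f$ be normalized. Apply this result to $-x^TCx-2x_0c^Tx$ with the extra constraint $x_0^2\le1$. By symmetry, the true maximum is $f(0)-v^*\le1$. Every $Y\in\mathrm{LIFT}(F)$ is feasible for the SDP, so $\gamma_{n,m}\le2\ln(2(m+1)^2)$. Together with Theorem 3.3, this proves the upper bound.

For the lower bound, we may assume that $\min\{\sqrt n,\ln m\}$ exceeds a large absolute constant. Since $L=e^{O(s)}$ in Lemma 4.1, we can choose $s$ to be a power of two, at least a constant multiple of this minimum, with $2k\le n$ and $2(L+k)+1\le m$. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $k$, whose spectral norm is $s$. Define
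$$P:=\{u\in\mathbb R^k:\ |a^Tu|\le1\ \ \forall\,a\in\mathcal A,\quad\|Hu\|_\infty\le1\}.$$
This symmetric polytope contains every $\pm e_i$. Decomposing $u,v\in P$ by Lemma 4.1 gives
$$|u^THv|=|u^THv'+u'^THv-u'^THv'+u''^THv''|\le2+2+4+8=16.$$

Let $F$ be the product of $P\times P$ with a unit ball in the remaining coordinates. It is defined by at most $m$ even concave quadratic inequalities, and $f:=\frac12+u^THv/32$ is normalized on it. The uniform distribution on the points $(\pm e_i,\pm e_j,0)$ has covariance $I/k$ on the first $2k$ coordinates. The matrix $C$ has the eigenvalue $-s/64$ with multiplicity $k$; let $Q$ project onto its eigenspace. Corollary 2.6(ii) applies to $X=Q/k$ and gives $-f\bullet Y=s/64-\frac12$. By Lemma 2.7, $1+\gamma_{n,m}\ge s/64$. ∎

Thus $e^{\Theta(\sqrt n)}$ concentric ellipsoids are necessary and sufficient for a gap of order $\sqrt n$.

## 5. The gap for two ellipsoids.

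Now let $F=E_1\cap E_2$ have nonempty interior, where the ellipsoids $E_i=\{g_i\ge0\}$ have arbitrary centers. The relaxation of [6] is
$$\mathrm{SOC}:=\{Y\in\mathrm{RLT}(F):\ g_1\bullet Y\ge0,\ g_2\bullet Y\ge0\}.$$
Indeed, every valid affine function is the sum of one valid on $E_1$ and one valid on $E_2$. The mixed products are the constraints of [6], and the other products follow from $Y\succeq0$ and $g_i\bullet Y\ge0$ by the S-lemma.

In proving upper bounds, we may assume $Y\succ0$ and $x\in\operatorname{int}F$ by mixing as in Proposition 2.3. Translate so that $x=0$, scale so that $g_i(y)=1+b_i^Ty-y^TA_iy$, and put $w:=b_1-b_2$.

LEMMA 5.1. *If $S\succeq0$ and $A_i\bullet S\le1$ for $i=1,2$, then $S=S'+dd^T$, where $S'$ is the covariance of a mean-zero distribution on $F$.*

*Proof.* Let $d:=Sw/\sqrt{w^TSw}$, or $d:=0$ if $Sw=0$. Then $S':=S-dd^T\succeq0$ and $S'w=0$. We may assume $(A_1-A_2)\bullet S'\ge0$. The rank-one decomposition of Sturm and Zhang [15] gives $S'=\sum_js_js_j^T$ with $s_j\ne0$ and $s_j^T(A_1-A_2)s_j\ge0$. Since $w^Ts_j=0$, we have $g_2\ge g_1$ on the line spanned by $s_j$. So both zeros of $g_1$ on this line belong to $F$.

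The mean-zero distribution on these two points has covariance $s_js_j^T/\alpha_j$, where $\alpha_j:=s_j^TA_1s_j$. Since $\sum_j\alpha_j\le1$, we may mix these distributions with weights $\alpha_j$ and place the remaining mass at $0$. ∎

**5.1. Before lifting.**

PROPOSITION 5.2. *For any two ellipsoids whose intersection has nonempty interior, $\operatorname{gap}(\mathrm{SOC})\le1$. The constant is best possible for each $n\ge3$. For $n=2$, a gap of at least $2/3$ occurs.*

*Proof.* Let $f$ be normalized, and apply Lemma 5.1 with $S=X$. Then $\rho+C\bullet S'\ge0$. Also, $(0,d)=Y^{1/2}u$ with $\|u\|\le1$, so $d^TCd\ge-1$ by Lemma 2.2. Hence $f\bullet Y\ge-1$.

For the examples, write $x=(t,u)$ with $u\in\mathbb R^{n-1}$. Take any $\alpha\in(0,1)$ if $n\ge3$, and $\alpha=1/3$ if $n=2$. With $\sigma:=(1-\alpha)/(n-1)$, define the ellipsoids by
$$\alpha t^2\pm(1-\alpha)t+\sigma\|u\|^2\le1.$$
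On the unit sphere, the smaller slack is $(1-|t|)\big(1+\alpha|t|-\sigma(1+|t|)\big)$. This is nonnegative because $2\sigma\le1+\alpha$. So $F$ contains the unit ball, and $I\in\mathrm{RLT}(F)$. Both linearized ellipsoid constraints hold with equality at $Y=I$.

On $F$ we have $|t|\le1$, and $f:=1-t^2-\sigma\|u\|^2\ge(1-\alpha)(|t|-t^2)\ge0$. Thus $f$ is normalized, while $f\bullet I=-(1-\alpha)$. For $n\ge3$, let $\alpha\downarrow0$. ∎

**5.2. After lifting.** The objectives in these examples are concave, so lifting solves them exactly by Proposition 2.5. It also improves the worst case in every dimension.

THEOREM 5.3. *For any two ellipsoids whose intersection $F$ has nonempty interior,*
$$\operatorname{gap}(\mathrm{LIFT}(F))\le\sqrt{2/3}.$$
*If $k$ is a positive integer and $n\ge2k+1$, the supremum of this gap over pairs of ellipsoids in $\mathbb R^n$ is at least $(3k-4)/(18k+9)$.*

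*Proof.* We use the notation of section 3. Since $V\succeq X\succ0$, a linear change of variables makes $V=I$ and $B=C$. Then $A_i\bullet I\le1$ because $\mathbb Eg_i(\xi)\ge0$. Let $\beta_\pm$ be the largest eigenvalue of $B_\pm$.

Apply Lemma 5.1 to the projections onto the ranges of $B_-$ and $B_+$. In both cases, $\|d\|\le1$ and $0\le\rho+C\bullet S'\le1$. Hence
$$\operatorname{tr}B_-\le\rho+\beta_-,\qquad\operatorname{tr}B_+\le1-\rho+\beta_+.$$
Put $\eta:=-f\bullet Y$ and $\tau:=1-2\rho-\operatorname{tr}B$. By (2), these inequalities give $\eta\le\beta_-$ and $\eta\le\beta_++\tau$. If $\eta\ge0$, then (3) yields
$$\tfrac32\eta^2\le\beta_-^2+\tfrac12(\beta_++\tau)^2\le\beta_-^2+\beta_+^2+\tau^2\le1.$$

For the lower bound, first let $n=2k+1$. By Lemma 2.7, it suffices to consider
$$F:=\{(t,u,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^k:\ \|u\|^2\le1-t,\ \|v\|^2\le1+t\}.$$
Let
$$f:=1-t^2-u^Tv+\tfrac18\big(\|u\|^2+\|v\|^2\big).$$
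On $F$, we have $f\le1+1+\frac14=\frac94$. To check validity, write $\|u\|=p_1\sqrt{1-t}$ and $\|v\|=p_2\sqrt{1+t}$ with $p_i\in[0,1]$. With $p:=\min\{p_1,p_2\}$ and $\sigma:=\sqrt{1-t^2}$, we get $f\ge\sigma^2-p\sigma+p^2/4\ge0$.

The uniform distribution on the points $(-1,\pm\sqrt2e_i,0)$ and $(1,0,\pm\sqrt2e_i)$ has mean zero and covariance $V=\operatorname{Diag}(1,I/k,I/k)$. Define
$$X:=\operatorname{Diag}\left(1,\ \frac1{2k}\begin{pmatrix}I&I\\I&I\end{pmatrix}\right)\preceq V,\qquad Y:=\operatorname{Diag}(1,X).$$
Then $f\bullet Y=-3/8$.

Let $q$ be as in (1), with $a=(a_t,a_u,a_v)$. Since $(0,-e,e)\in F$ for every unit vector $e$, we have $\|a_u-a_v\|\le1$. Therefore
$$q\bullet Y\ge\mathbb Eq(\xi)-a^T(V-X)a\ge-\frac{\|a_u-a_v\|^2}{2k}\ge-\frac1{2k}.$$
Because $q(0)=1$, Proposition 2.5 shows that $Y':=\operatorname{Diag}\big(1,\frac{2k}{2k+1}X\big)$ belongs to $\mathrm{LIFT}(F)$. Its objective value is $-(3k-4)/(8k+4)$, and division by $9/4$ gives the bound.

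For larger $n$, add the squared norm of the extra coordinates to the left side of the first constraint, and pad $V$ and $X$ with zeros. ∎

In particular, lifted RLT constraints can leave a gap for TTRS in every dimension $n\ge5$, and the worst gap stays bounded away from zero as $n$ grows. Its supremum over all dimensions lies between $1/6$ and $\sqrt{2/3}$. We have not determined the exact value.
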